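# Why one balance law suffices to compare resampling with reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

When the groups in a data set appear in the wrong proportions, the intended objective can be restored by resampling the data or by reweighting it. An, Ying and Zhu showed that stochastic gradient descent distinguishes the two: reweighting can destabilize the global minimizer, and its diffusion model can prefer a worse one. We give a shorter proof. Their stability conditions follow from a single step of the algorithm. Their one-dimensional stationary ratios follow from a single balance law, with no normalizing constants or interface conditions to determine. We also cover their multi-dimensional extension, and correct their piecewise convex one.

## 1 Introduction

Suppose that a group makes up a fraction $a_i$ of a population but a fraction $f_i$ of a training set. One remedy is to draw its members with total probability $a_i$. Another is to draw them as they come and multiply their losses by $a_i/f_i$. The expected gradient is the same, but the outcome of training need not be.

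An, Ying & Zhu (2021), cited below as AYZ, explain the difference using losses with one well for each group. Their main result is stated as four lemmas. Lemmas 1–2 give the learning rates at which stochastic gradient descent (SGD) is stable. Lemmas 3–4 show that the stationary distribution of its diffusion model favors the global minimizer under resampling, and can favor the other minimizer under reweighting. Their Lemmas 5–9 extend the second comparison to other losses.

**Main contributions.** We prove the main result in full, using three observations.

1. Resampling is reweighting with $f=a$, so there is only one algorithm to analyze.
2. Near a quadratic minimum, each step either does nothing or multiplies the error by one fixed number. This replaces the moment recursions.
3. If $p$ is the stationary density and $\sigma$ the gradient variance, then $\sigma p$ satisfies one first-order equation across all wells. AYZ solve for $p$ in each well and then join the solutions. We never differentiate $\sigma$ on its own, so its jumps need no treatment and there is nothing to join.

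| Statement in AYZ | Here | Outcome |
|---|---|---|
| Lemmas 1–2 (stability) | Lemma 1 | same conditions, with a pathwise bound |
| Lemmas 3–4 (piecewise linear) | Lemma 3 | same conclusions, from an exact formula |
| Lemmas 5, 6, 8, 9 (piecewise convex) | Lemma 4 | same exponent, corrected statement |
| Lemma 7 (multi-dimensional) | Lemma 5 | same conclusion in the same model |

The piecewise convex formulas do not hold as printed. They need a nondegeneracy assumption, a prefactor and, in general, a larger remainder. Appendix B.5 shows why. The proof of the main result consists of Appendices A, B.1 and B.2, and relies on no cited result.

**Related work.** The notion of stability comes from Wu et al. (2018), and the diffusion model from Li et al. (2017). Overshooting caused by large importance weights was studied by Karampatziakis & Langford (2011). Nonexpansiveness of small gradient steps is a standard tool; see Hardt et al. (2016). An & Ying (2021) treat the sampling proportions as design parameters, again using second moments and region-by-region Gibbs densities.

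The balance law itself is classical. It is the speed-measure formula for a one-dimensional diffusion (Karlin & Taylor, 1981, Chapter 15), and we prove the version we need. Stationary densities of this type are applied to SGD by Bradley et al. (2021) and Ziyin et al. (2023). Our contribution is the reduction of the AYZ comparison to this law, together with the correction it reveals.

## 2 Problem setup

There are $k\ge2$ groups, with losses $V_i$, population proportions $a_i>0$ and sampling proportions $f_i>0$, where $\sum a_i=\sum f_i=1$. The objective is $V=\sum a_iV_i$. Put $w_i=a_i/f_i$. With learning rate $\eta>0$, reweighted SGD is

$$
\theta_{n+1}=\theta_n-\eta\,w_{i_n}\nabla V_{i_n}(\theta_n),\qquad \mathbb P(i_n=i)=f_i, \tag{1}
$$

with independent indices $i_n$. The stochastic gradient has mean $\nabla V$. **Resampling is the case $f=a$ of (1), in which every $w_i$ equals $1$.**

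In one dimension, $\sigma(\theta)$ denotes the variance of the stochastic gradient. At kinks we use left derivatives. For two groups,

$$
\sigma=f_1f_2\,(w_1V_1'-w_2V_2')^2. \tag{2}
$$

Some losses below contain a small parameter $\epsilon>0$. All asymptotic notation refers to $\epsilon\to0$ with the other parameters, including $\eta$, fixed.

## 3 Stability analysis

The first example of AYZ is

$$
V_1(\theta)=\tfrac12\big((\theta+1)^2-1\big)\mathbf 1_{\{\theta\le0\}},\qquad
V_2(\theta)=\tfrac12\big((\theta-1)^2-1\big)\mathbf 1_{\{\theta>0\}},
$$

with minimizers $\theta_1^*=-1$ and $\theta_2^*=1$. A minimizer $\theta^*$ is *stochastically stable* if $\mathbb E|\theta_n-\theta^*|^2\le|\theta_0-\theta^*|^2$ for all $n$ and all $\theta_0$ near $\theta^*$.

**Lemma 1.** *The minimizer $\theta_i^*$ is stochastically stable if and only if $\eta w_i\le2$, or equivalently*

$$
(1-\eta a_i)^2+\eta^2f_1f_2\,(a_i/f_i)^2\le1. \tag{3}
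$$

*In that case $|\theta_n-\theta_i^*|$ is nonincreasing along every trajectory with $|\theta_0-\theta_i^*|<1$.*

The proof is in Appendix A. Condition (3) is Lemma 2 of AYZ, and setting $f=a$ gives their Lemma 1.

Thus resampling is stable at both minimizers up to $\eta=2$, while undersampling group $i$ lowers the reweighting threshold to $2f_i/a_i$. For $a_2=0.6$ and $f_2=0.1$, the global minimizer loses stability once $\eta>1/3$.

## 4 SDE analysis

For small learning rates, AYZ model (1) by

$$
d\Theta=-\nabla V(\Theta)\,dt+\sqrt{\eta\,\sigma(\Theta)}\,dB .
$$

As in their work, a *stationary distribution* is a probability measure $p$ satisfying

$$
\nabla\cdot\Big(p\,\nabla V+\frac\eta2\nabla(\sigma p)\Big)=0. \tag{4}
$$

We read (4) in the sense of distributions, so that by Itô's formula it holds for every invariant law of the SDE. We also write $p$ for the density where there is one.

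**Lemma 2 (balance law).** *In one dimension, suppose that $V'$ and $\sigma$ are Borel and locally bounded, and that $\theta V'(\theta)\ge0$ for large $|\theta|$. On any open interval where $\sigma$ is bounded away from zero, every stationary distribution has a density satisfying*

$$
\sigma(y)p(y)=\sigma(x)p(x)\exp\Big(-\frac2\eta\int_x^y\frac{V'}{\sigma}\,d\theta\Big). \tag{5}
$$

Comparing two minimizers therefore takes one integral. The second example of AYZ is

$$
V_1(\theta)=\begin{cases}|\theta+1|-1,&\theta\le0,\\ \epsilon\theta,&\theta>0,\end{cases}
\qquad
V_2(\theta)=\begin{cases}-\epsilon\theta,&\theta\le0,\\ |\theta-1|-1,&\theta>0.\end{cases} \tag{6}
$$

Here the density has jumps of relative size $O(\epsilon)$ at $\pm1$, and $p(\pm1)$ may denote either one-sided value.

**Lemma 3.** *Let $a_2>a_1$ and let $\epsilon$ be sufficiently small. Then $V(1)<V(-1)<0$, there is exactly one stationary distribution, and*

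$$
\frac{p(1)}{p(-1)}=\frac{w_1^2}{w_2^2}\exp\left[\frac{2}{\eta f_1f_2}\left(\frac{V(-1)}{w_1^2}-\frac{V(1)}{w_2^2}\right)\right]+O(\epsilon). \tag{7}
$$

*For resampling, this ratio is*

$$
\exp\left[-\frac{2\,(V(1)-V(-1))}{a_1a_2\eta}\right]+O(\epsilon)>1.
$$

*For reweighting, it is less than $1$ whenever $\dfrac{f_2}{f_1}\le\dfrac{a_2}{a_1}\sqrt{\dfrac{V(-1)}{V(1)}}$.*

Substituting $w_i=a_i/f_i$ gives Lemmas 3 and 4 of AYZ. The proofs of our Lemmas 2 and 3 are in Appendices B.1 and B.2.

**Piecewise convex results.** Both extensions depend on the proportions through one number per group,

$$
\gamma_i=\frac{f_i}{a_i(1-f_i)},\qquad\text{which equals }\frac1{1-a_i}\text{ for resampling.}
$$

Indeed, suppose that group $i$ has slope $g\neq0$ and the other groups have slope zero. The stochastic gradient is then $w_ig$ times a Bernoulli variable with mean $f_i$, so

$$
V'=a_ig,\qquad \sigma=\frac{a_ig^2}{\gamma_i},\qquad \frac{V'}{\sigma}=\frac{\gamma_i}{g}. \tag{8}
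$$

Cut the line into consecutive intervals $I_1,\dots,I_k$. On $I_l$, let $V_l=h_l$, where $h_l$ is strictly convex, is $C^1$ on the closure of $I_l$, and has an interior minimizer $m_l$. The other losses are $C^1$ on $I_l$, with slopes uniformly $O(\epsilon)$. Let $\theta_l^*\in I_l$ be any point with $h_l'(\theta_l^*)=O(\epsilon)$. This includes both $m_l$ and any local minimizer of $V$ inside $I_l$.

We keep the equal-barrier assumption of AYZ. Each $1/h_l'$ is integrable near $m_l$, and

$$
T=\int_{m_l}^{b}\frac{d\theta}{h_l'(\theta)}\in(0,\infty)
$$

has the same value for every $l$ and every finite endpoint $b$ of $I_l$. Their condition on the slopes at the junctions is not needed. Writing $g=h_l'$ on $I_l$, define

$$
\omega(\epsilon)=\int_{m_1-1}^{m_k+1}\min\Big(\frac1{|g|},\frac{\epsilon}{g^2}\Big)\,d\theta .
$$

This tends to zero by dominated convergence. It is $O(\epsilon)$ when $g^{-2}$ is locally integrable.

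**Lemma 4.** *Let $i<j$, and suppose that $\sigma\ge c\epsilon^2$ on $K=[\theta_i^*,\theta_j^*]$ for a fixed $c>0$. Every stationary distribution that gives positive mass to $K$ satisfies*

$$
\frac{p(\theta_j^*)}{p(\theta_i^*)}=\frac{\sigma(\theta_i^*)}{\sigma(\theta_j^*)}\exp\Big[\frac{2T}{\eta}(\gamma_j-\gamma_i)\Big]+O(\omega(\epsilon)). \tag{9}
$$

*The prefactor lies between two positive constants independent of $\epsilon$ and $\eta$.*

The proof is in Appendix B.3. The lower bound on $\sigma$ says that the $O(\epsilon)$ terms do connect the wells. By (2), it holds automatically between the minimizers of $V$ when two wells are coupled by $\pm\epsilon\theta$ as in (6).

The exponent in (9) is the one found by AYZ. For small $\eta$, and then small $\epsilon$, the well with the larger $\gamma_l$ is preferred. Under resampling this is the well with the larger $a_l$, which is the deeper one when the $h_l$ share a negative minimum value. Under reweighting with two groups, the first well is preferred as soon as $f_1/f_2>\sqrt{a_1/a_2}$, even if $a_2>a_1$.

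**Multi-dimensional results.** Partition $\mathbb R^d$ into convex regions $\Omega_1,\dots,\Omega_k$, with $\theta_i^*$ interior to $\Omega_i$. On $\Omega_i$, let

$$
V(\theta)=a_i\big(\kappa_i\|\theta-\theta_i^*\|_1-\beta_i\big)+r_i(\theta),\qquad\kappa_i>0,
$$

where $r_i(\theta_i^*)$ and the Lipschitz constant of $r_i$ are $O(\epsilon)$. The drift is computed region by region.

We use the two assumptions made in the proof of Lemma 7 of AYZ. First, the noise is modeled as isotropic and piecewise constant, with the coordinate variance given by (8): $\sigma=a_i\kappa_i^2/\gamma_i+O(\epsilon)$ on $\Omega_i$. Second, $\sigma e^{-2V/(\eta\sigma)}$ is continuous across the boundaries.

**Lemma 5.** *For small $\epsilon$, the density $p\propto e^{-2V/(\eta\sigma)}$ is stationary, and*

$$
\frac{p(\theta_j^*)}{p(\theta_i^*)}=\exp\left[\frac2\eta\left(\frac{\gamma_j\beta_j}{\kappa_j^2}-\frac{\gamma_i\beta_i}{\kappa_i^2}\right)\right]+O(\epsilon).
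$$

This contains both formulas of their Lemma 7. The verification in Appendix B.4 is essentially theirs, carried out once instead of twice.

## 5 Discussions

Both comparisons are governed by the effective step $\eta w_i$ in well $i$. Stability asks that it be at most $2$. The stationary exponent is proportional to $\gamma_i/\eta=1/\big(\eta w_i(1-f_i)\big)$. Undersampling a group enlarges its step, which works against its well in both respects.

The results of Section 4, like the corresponding lemmas of AYZ, concern the diffusion model. We neither use nor reprove their finite-time approximation of SGD by that model. The long-time behavior of the discrete algorithm can differ from that of the diffusion (Shirokoff & Zaleski, 2024), so transferring the stationary ratios to SGD is a separate question.

## A Proofs in section 3

### A.1 Proof of Lemma 1

While $|\theta_n-\theta_i^*|<1$, a step multiplies $\theta_n-\theta_i^*$ by $1-\eta w_i$ if group $i$ is drawn, and by $1$ otherwise. If $\eta w_i\le2$, the distance therefore never grows. If $\eta w_i>2$, the first step already increases its mean square whenever $0<|\theta_0-\theta_i^*|<1$. Finally, the left side of (3) expands to $1+\eta a_i(\eta w_i-2)$. ∎

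## B Proofs in section 4

### B.1 Proof of Lemma 2

Put $u=\frac\eta2\sigma p\ge0$. Equation (4) says that $u'+V'p$ is a constant $J$. In particular $u'$ is a locally finite measure, so $u$ is a locally bounded function.

Far to the right we have $u'\le J$, so $J<0$ would make $u$ negative. Far to the left we have $u'\ge J$, so $J>0$ would do the same. Hence $J=0$.

On the given interval this reads $u'=-\frac{2V'}{\eta\sigma}u$. The coefficient is locally bounded, so $u$ is locally Lipschitz there, and integrating gives (5). ∎

### B.2 Proof of Lemma 3

By (2), the variances on $(-1,0)$ and $(0,1)$ are respectively

$$
\sigma_-=f_1f_2(w_1+\epsilon w_2)^2,\qquad \sigma_+=f_1f_2(w_2+\epsilon w_1)^2.
$$

Beyond $\pm1$ the same formulas hold with $-\epsilon$ in place of $\epsilon$, and $V$ grows linearly. So Lemma 2 applies on all of $\mathbb R$ and determines $p$ up to scale. Conversely, the function given by (5) solves (4) and has exponential tails. This proves existence and uniqueness.

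Since $V(0)=0$, formula (5) gives exactly

$$
\frac{p(1)}{p(-1)}=\frac{\sigma_-}{\sigma_+}\exp\left[\frac2\eta\left(\frac{V(-1)}{\sigma_-}-\frac{V(1)}{\sigma_+}\right)\right]
$$

for the values taken from inside $(-1,1)$. The outside values differ by factors $1+O(\epsilon)$, because $\sigma p$ is continuous. This proves (7).

For the inequalities, note that $V(-1)=-a_1+\epsilon a_2$ and $V(1)=-a_2+\epsilon a_1$. Both are negative, and

$$
V(-1)-V(1)\ge a_2-a_1>0,\qquad \frac{V(-1)}{V(1)}\le\frac{a_1}{a_2}.
$$

For resampling, the leading term of (7) is thus at least $\exp[2(a_2-a_1)/(a_1a_2\eta)]>1$.

For reweighting, the hypothesis says that $w_1^2/w_2^2\le V(-1)/V(1)$. The exponent in (7) is then nonpositive, so the leading term is at most $a_1/a_2<1$.

Both bounds are independent of $\epsilon$, so the inequalities survive the $O(\epsilon)$ term. ∎

### B.3 Proof of Lemma 4

On $I_l$, the other groups change the stochastic gradient by $O(\epsilon)$. Its mean and standard deviation therefore differ from those in (8) by $O(\epsilon)$:

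$$
V'=a_lg+O(\epsilon),\qquad \sqrt\sigma=\sqrt{a_l/\gamma_l}\;|g|+O(\epsilon). \tag{10}
$$

It follows that $\theta V'(\theta)>0$ for large $|\theta|$, and that $c\epsilon^2\le\sigma\le O(\epsilon^2)$ at both ends of $K$. This bounds the prefactor. Since $\sigma$ is continuous at those ends, Lemma 2 applies on a neighborhood of $K$. It remains to evaluate the integral in (5).

Write $\gamma=\gamma_l$ on $I_l$, and let $N=\{|g|\le M\epsilon\}$ for a large fixed $M$. For small $\epsilon$, this set consists of one short interval around each $m_l$, and that interval contains $\theta_l^*$. Off $N$, (10) gives $V'/\sigma=\gamma/g+O(\epsilon/g^2)$. On $N\cap K$, the lower bound on $\sigma$ gives $V'/\sigma=O(1/\epsilon)$. Hence

$$
\int_K\frac{V'}\sigma=\int_{[m_i,m_j]\setminus N}\frac\gamma g+O\Big(\frac{|N|}{\epsilon}+\int_{K\setminus N}\frac{\epsilon}{g^2}\Big). \tag{11}
$$

On $N$ we have $1/\epsilon\le M/|g|\le M^2\epsilon/g^2$, and off $N$ we have $\epsilon/g^2\le1/(M|g|)$. So the error in (11) and $\int_N\gamma/|g|$ are both $O(\omega)$. Therefore

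$$
\int_K\frac{V'}\sigma=\int_{m_i}^{m_j}\frac\gamma g+O(\omega)=T(\gamma_i-\gamma_j)+O(\omega),
$$

because each intermediate well contributes $-\gamma_lT+\gamma_lT=0$. Substituting into (5) proves (9). ∎

**Remark 1.** If each $h_l$ is $C^2$ with $h_l''(m_l)=\lambda_l>0$, then $T=\infty$, but (11) still holds. Its error is $O(1)$, and each half-well contributes $\pm(\gamma_l/\lambda_l+o(1))\log(1/\epsilon)$. Thus

$$
\log\frac{p(\theta_j^*)}{p(\theta_i^*)}=\frac2\eta\Big(\frac{\gamma_j}{\lambda_j}-\frac{\gamma_i}{\lambda_i}+o(1)\Big)\log\frac1\epsilon .
$$

Smooth wells of equal curvature are again ranked by $\gamma_l$.

### B.4 Proof of Lemma 5

Since $V$ grows linearly, $p$ can be normalized. The function $\sigma p$ is continuous by assumption and Lipschitz on each of finitely many convex regions, so it is Lipschitz on $\mathbb R^d$. Its gradient can therefore be computed region by region. This gives $\frac\eta2\nabla(\sigma p)=-p\nabla V$, which implies (4). The ratio follows from

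$$
-\frac{V(\theta_i^*)}{\sigma(\theta_i^*)}=\frac{\gamma_i\beta_i}{\kappa_i^2}+O(\epsilon).\qquad ∎
$$

**Remark 2.** Uniqueness, which AYZ do not discuss, also holds. For a bounded Borel vector field $b$ on $\mathbb R^d$, the equation $\Delta\mu-\nabla\cdot(b\mu)=0$ has at most one probability solution (Bogachev et al., 2015, Chapter 4). Apply this with $b=-2\nabla V/(\eta\sigma)$ and $\mu$ proportional to $\sigma p$.

### B.5 Why the piecewise convex statement must be corrected

AYZ state (9) with prefactor $1$, remainder $O(\epsilon)$ and no lower bound on $\sigma$. The following examples justify our three changes. None of the proofs above depends on them.

*Nondegeneracy.* If the $O(\epsilon)$ terms vanish identically, then $V'=\sigma=0$ at each $m_l$. Every mixture of point masses at these points is stationary, so no comparison between the wells is determined.

*The prefactor.* In (6), replace $|\theta\pm1|$ by $|\theta\pm1|^{4/3}$. The two wells are mirror images, $T=9/8$, and $\omega=O(\epsilon)$.

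By (2), $\sigma$ vanishes only at two points $z_-<-1$ and $z_+>1$, which tend to $-1$ and $1$ as $\epsilon\to0$. Both zeros are double, and $V'(z_-)<0<V'(z_+)$. Hence $U(\theta)=\int_0^\theta V'/\sigma$ grows like a positive multiple of $1/|\theta-z_\pm|$ at the ends of $(z_-,z_+)$. It follows that $\sigma^{-1}e^{-2U/\eta}$, extended by zero outside this interval, is integrable and solves (4). So Lemma 4 applies to its normalization.

At the minimizers of $V$ we have $a_1h_1'(\theta_1^*)=a_2\epsilon$ and $a_2h_2'(\theta_2^*)=-a_1\epsilon$. Then (2) gives

$$
\sigma(\theta_1^*)=\frac{a_2^2\epsilon^2}{f_1f_2},\qquad \sigma(\theta_2^*)=\frac{a_1^2\epsilon^2}{f_1f_2}.
$$

The prefactor is therefore $(a_2/a_1)^2$ for both methods. Evaluating at $\pm1$ instead gives $(w_2/w_1)^2$, which still differs from $1$ whenever $f\ne a$.

The discrepancy arises because the convex argument of AYZ makes $p$, rather than $\sigma p$, continuous at the junctions, and then cancels two vanishing derivatives. Our example meets their junction condition in the form $|h_1'(0)|=|h_2'(0)|$ that their computation uses. The signed equality they print cannot hold, since the two slopes have opposite signs.

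*The remainder.* Keep $h_2$, and choose $h_1$ with the same $T$ but with $|h_1'|$ comparable to $|\theta+1|^{2/3}$ near $-1$. On $(\theta_1^*,0)$, formula (2) gives $V'/\sigma\le\gamma_1/h_1'$. The left well's contribution to $\int_KV'/\sigma$ therefore falls short of $\gamma_1T$ by at least

$$
\int_{-1}^{\theta_1^*}\frac{\gamma_1}{h_1'}\,d\theta\asymp\epsilon^{1/2}.
$$

The right well still contributes $-\gamma_2T+O(\epsilon)$. So the remainder in (9) is not $O(\epsilon)$ in general.
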